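# Triple Changes without Monotonicity: Sharp Identification and Second-order Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The triple changes estimator identifies the counterfactual distribution of a targeted group when outcomes are strictly monotone in a latent variable. If monotonicity fails by an amount $\epsilon$, the available bounds have width of order $\epsilon$. We extend the identification theorem to an arbitrary degree of non-monotonicity and describe the sharp identified set by linear inequalities. For smooth scalar outcomes, the true loss of identification is of order $\epsilon^2$, and we find the exact constants for the average effect on the treated. Consequently, standard confidence intervals tolerate violations of size $o(N^{-1/4})$, and this threshold is sharp. The quadratic bound persists when production functions are not invertible. When monotonicity is dropped altogether, we obtain the identified set in closed form in every dimension.

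## 1 Introduction

Difference-in-differences evaluates a policy by borrowing the time trend of an untreated group. When a policy targets a particular sub-population, eligible and ineligible individuals rarely share a trend. The triple difference design (Gruber, 1994; Olden and Møen, 2022) corrects for the discrepancy using a state that did not adopt the policy. Both methods concern means. The changes-in-changes (CiC) model of Athey and Imbens (2006) recovers a whole counterfactual distribution, and Akbari and Kiyavash (2024), henceforth AK, carried it over to the triple difference design.

In their model, the untreated outcome of group $d$ in state $s$ evolves through a map $T_{sd}$, and the drift between groups is the same in both states:

$$T_{01}\circ T_{00}^{-1}=T_{11}\circ T_{10}^{-1}.\tag{1}$$

Under strict monotonicity, the map of each untreated group is its observable quantile-quantile map $M_{sd}$. The main result of AK, their Theorem 2.1, then identifies the counterfactual distribution function as

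$$G_0=F_{\eta_{11}}\circ M_{10}^{-1}\circ M_{00}\circ M_{01}^{-1},\tag{2}$$

where $\eta_{11}$ is the pre-treatment law of the treated group (see Remark 1 on the order of the factors).

Monotonicity cannot be checked from the marginal laws. AK therefore also consider *$\epsilon$-monotonicity*, under which each latent type is misordered relative to at most a fraction $\epsilon/2$ of its group. Their Proposition 2.5 gives bounds of width of order $\epsilon$, with no claim of sharpness. To our knowledge, these are the best bounds available, both for triple changes and for CiC.

Other work modifies CiC in different ways. Torous et al. (2021) use cyclic monotonicity, Ghanem et al. (2023) use copula stability to cover discrete and mixed outcomes, and Schindl et al. (2026) impose the CiC restriction only on selected L-moments. Chhor et al. (2026) weaken the conditions for asymptotic normality. Departures from rank preservation in other designs are studied by Heckman et al. (1997), Imai et al. (2026) and Liang (2026).

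We determine what remains of (2) when monotonicity fails. Our contributions are as follows.

- We characterize the sharp identified set under any bound on rank mobility (Theorem 1). Formula (2) is the case of zero mobility.
- We show that the error of (2) is $O(\epsilon^2)$ for smooth densities, and find the exact second-order endpoints for the average effect (Theorem 2). The order $\epsilon^2$ is also exact under AK's own assumption (Proposition 2).
- We prove the quadratic bound without invertibility, which AK regard as apparently indispensable (Proposition 3).
- We give the identified set in closed form, in any dimension, when no monotonicity is assumed (Theorem 3).

The gain comes from a cancellation. A rearrangement of ranks sends as much mass up across a threshold as it sends down, so only the variation of a likelihood ratio near the threshold produces bias. This is similar in spirit to the small-variance expansions for measurement error of Chesher (1991). Our sharpness proofs use the purification theorem of Dvoretzky et al. (1951). For a single map, the approximation of couplings by bijections goes back to Brown (1966), and the link with majorization to Ryff (1965). Here three maps are composed, and each preserves a different measure.

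Section 1.1 sets up the model. Section 2 treats scalar outcomes, and Section 3 draws the consequences for inference. Section 4 covers arbitrary dimensions, and Section 5 compares the bounds in an example. Proofs are in the appendices.

### 1.1 Causal model

Let $s=1$ denote the adopting state and $d=1$ the eligible group. Only group $11$ is treated, between times $t_0$ and $t_1$. The untreated outcomes $Y^0(t_0)$ and $Y^0(t_1)$ take values in Borel sets $\mathbb Y_0,\mathbb Y_1$ of a Euclidean space. Their laws in group $sd$ are $\eta_{sd}$ and $\mu_{sd}$. All of these laws are observed except $\nu:=\mu_{11}$, which is the estimand.

**A1** (Model and time invariance). $Y^0(t_i)=h_{sd}(U;t_i)$, where $h_{sd}(\cdot\,;t_i)$ is a Borel isomorphism onto $\mathbb Y_i$. In each group, $U$ has the same law at both times.

**A2** (Overlap). The four laws $\eta_{sd}$ are atomless and mutually absolutely continuous, and so are the three observed laws $\mu_{sd}$.

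**A3** (Common drift). The maps $T_{sd}=h_{sd}(h_{sd}^{-1}(\cdot\,;t_0);t_1)$ satisfy (1).

We first move everything to $\mathbb Y_1$, writing compositions as products. For each of the comparison groups $10,00,01$, fix a Borel bijection $M_{sd}$ that pushes $\eta_{sd}$ to $\mu_{sd}$. Put $M=M_{01}M_{00}^{-1}M_{10}$, and define four observable, mutually absolutely continuous laws

$$\lambda_0=M_\#\eta_{11},\qquad \lambda_1=M_\#\eta_{10},\qquad \lambda_2=(M_{01})_\#\eta_{00},\qquad \lambda_3=\mu_{01}.$$

The pairs $(\lambda_0,\lambda_1)$, $(\lambda_1,\lambda_2)$, $(\lambda_2,\lambda_3)$ are the images of

$$(\eta_{11},\eta_{10}),\qquad(\mu_{10},\mu_{00}),\qquad(\eta_{00},\eta_{01})\tag{3}$$

under $M$, $M_{01}M_{00}^{-1}$ and $M_{01}$, respectively. Define also

$$S_1=M_{01}M_{00}^{-1}T_{10}M^{-1},\qquad S_2=M_{01}T_{00}^{-1}M_{00}M_{01}^{-1},\qquad S_3=T_{01}M_{01}^{-1}.$$

By (1), $S_3S_2S_1=T_{11}M^{-1}$. Hence

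$$\nu=(S_3S_2S_1)_\#\lambda_0,\qquad\text{where }S_j\text{ is a bijection preserving }\lambda_j.\tag{4}$$

Conversely, every such triple arises from a model with the given observed laws. To see this, solve for the three maps $T_{sd}$, define $T_{11}$ by (1), and take $h_{sd}(\cdot\,;t_0)=\mathrm{Id}$ and $h_{sd}(\cdot\,;t_1)=T_{sd}$.

*Remark 1.* The displays in Theorem 2.1 and Proposition 2.5 of AK list the factors of groups $01$ and $10$ in the opposite order from (2). The order in (2) is the one implied by (1), and the one used in their estimator. We refer to their results with this correction.

## 2 One-dimensional Identification

In this section, $\mathbb Y_0$ and $\mathbb Y_1$ are open intervals on which the observed laws have positive densities. We take $M_{sd}=F_{\mu_{sd}}^{-1}\circ F_{\eta_{sd}}$ and write $G_j$ for the distribution function of $\lambda_j$. This agrees with (2) for $j=0$. We replace monotonicity by the following assumption.

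**A4** (Bounded rank mobility). Number the groups $10,00,01$ by $j=1,2,3$. In group $j$, for almost every $y$,

$$\big|F_{\mu_{sd}}(T_{sd}(y))-F_{\eta_{sd}}(y)\big|\le\epsilon_j.$$

Equivalently, $|G_j\circ S_j-G_j|\le\epsilon_j$ almost everywhere. We write $\epsilon=\max_j\epsilon_j$. Strict monotonicity gives $\epsilon=0$, while $\epsilon_j=1$ imposes nothing on group $j$.

The $\epsilon$-monotonicity of AK requires, for scalar $U$ and all $u,s,d,t$,

$$\mathbb P\big((U-u)(h_{sd}(U;t)-h_{sd}(u;t))<0\mid s,d\big)\le\epsilon/2.\tag{5}$$

Under (5), the rank of $h_{sd}(u;t)$ is within $\epsilon/2$ of the rank of $u$ at both times. Thus (5) implies A4 with $\epsilon_1=\epsilon_2=\epsilon_3=\epsilon$, and every bound proved under A4 holds under (5).

Let $\mathcal I$ be the set of laws $\nu$ compatible with A1–A4 and the observed laws. A *fractional partition* is a finite family $\theta=(\theta^k)_k$ of nonnegative Borel functions on $\mathbb Y_1$ that sum to one.

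**Theorem 1.** *Let $B_1,\dots,B_n$ be a Borel partition of $\mathbb Y_1$. The closure of $\{(\nu(B_k))_k:\nu\in\mathcal I\}$ is exactly the set of vectors $(\int\theta_0^k\,d\lambda_0)_k$, where $\theta_0,\dots,\theta_3$ are fractional partitions such that $\theta_3^k=1_{B_k}$ and*

$$\int_{\{G_j\le u-\epsilon_j\}}\theta_j^k\,d\lambda_j\ \le\ \int_{\{G_j\le u\}}\theta_{j-1}^k\,d\lambda_j\ \le\ \int_{\{G_j\le u+\epsilon_j\}}\theta_j^k\,d\lambda_j\tag{6}$$

*for $j=1,2,3$, all $k$, and all $u\in\mathbb R$.*

Although (4) composes three unknown maps, the constraints (6) are linear. Sharp bounds on probabilities are therefore values of linear programs. Sharp bounds on bounded expectations follow by uniform approximation with simple functions.

*Remark 2.* For $\epsilon=0$, (6) forces $\theta_0^k=1_{B_k}$, so $\nu=\lambda_0$. This is the main theorem of AK. If A4 holds at every point, as it does under their assumptions, the necessity of (6) requires only continuous, strictly increasing distribution functions.

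The program has an explicit solution when the likelihood ratios in (3) are ordered. For $0\le\theta\le1$, let $V_j[\theta](u)=\int_{\{G_j>u\}}\theta\,d\lambda_j$.

**Proposition 1.** *Suppose that $d\lambda_{j-1}/d\lambda_j$ is nondecreasing for $j=1,2,3$. Fix $y\in\mathbb Y_1$, set $\bar\theta_3=1_{(-\infty,y]}$, and define $\bar\theta_2,\bar\theta_1,\bar\theta_0$ by*

$$V_j[\bar\theta_{j-1}](u)=\min\big\{V_j[\bar\theta_j](u-\epsilon_j),\ V_j[\bar\theta_j](u+\epsilon_j)+\min(\epsilon_j,1-u)\big\},\quad u\in[0,1].\tag{7}$$

*Then $\min_{\nu\in\mathcal I}F_\nu(y)=G_0(y)$ and $\sup_{\nu\in\mathcal I}F_\nu(y)=\int\bar\theta_0\,d\lambda_0$.*

### 2.1 The size of the identified set

We now use the smoothness that AK assume for estimation.

**A5** (Smoothness). $\mathbb Y_0$ and $\mathbb Y_1$ are bounded, and the seven observed untreated densities extend to positive $C^1$ functions on their closures.

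Under A5, each $\lambda_j$ has a density $g_j$ that is positive and $C^1$ on the closure of $\mathbb Y_1$. Let

$$\tau=\mathbb E[Y(t_1)\mid s=d=1]-\int y\,d\nu(y)$$

be the average effect on the treated. Let $\tau^*$ be the triple changes estimand, which has $\lambda_0$ in place of $\nu$. Define

$$k_j(x,y)=g_0(y)\Big(\frac{g_{j-1}(x)}{g_{j-1}(y)}-\frac{g_j(x)}{g_j(y)}\Big),\qquad \kappa_j=\sup_{x\ne y}\frac{|k_j(x,y)|}{|x-y|}<\infty,$$

and, with $\ell_j=(\log(g_{j-1}/g_j))'$, the quadratic form

$$q_y(z)=\frac12\sum_{j=1}^3\ell_j(y)\Big(\sum_{i=j}^3\frac{z_i}{g_i(y)}\Big)^2,\qquad z\in\mathbb R^3.$$

**Theorem 2.** *Assume A1–A5.*

*(i) For all $\epsilon_1,\epsilon_2,\epsilon_3$,*

$$\sup_y|F_\nu(y)-G_0(y)|\le\sum_{j=1}^3\kappa_j\Big(\sum_{i=j}^3\frac{\epsilon_i}{\inf g_i}\Big)^2.$$

*(ii) Let $\rho_j$ be Spearman's correlation between $Y\sim\eta_{sd}$ and $T_{sd}(Y)$ in comparison group $j$. Then $|\tau-\tau^*|\le C\sum_j(1-\rho_j)$, where $C$ depends only on the observed laws.*

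*(iii) As $\epsilon\to0$ with the ratios $e_j=\epsilon_j/\epsilon$ fixed,*

$$\inf_{\mathcal I}\tau=\tau^*+C_-\epsilon^2+o(\epsilon^2),\qquad \sup_{\mathcal I}\tau=\tau^*+C_+\epsilon^2+o(\epsilon^2),$$

*where*

$$C_-=\int\min_{|z_j|\le e_j}q_y(z)\,d\lambda_0(y),\qquad C_+=\int\max_{|z_j|\le e_j}q_y(z)\,d\lambda_0(y).$$

Part (ii) is informative even when some ranks move arbitrarily far. The next result determines when point identification survives, and shows that the stronger assumption (5) does not improve the order.

**Proposition 2.** *Assume A1–A3.*

*(i) Under A4, $\nu$ is point identified if and only if $\lambda_j=\lambda_0$ for every $j$ with $\epsilon_j>0$.*

*(ii) Under (5) with $\epsilon>0$, $\nu$ is point identified if and only if the two laws in each pair of (3) coincide. If they do not and A5 holds, the suprema of $|\tau-\tau^*|$ and of $\|F_\nu-G_0\|_\infty$ over models satisfying (5) are both of exact order $\epsilon^2$ as $\epsilon\to0$.*

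*Remark 3.* The proofs apply to a composition (4) of any length. Length one is the CiC model, with $\lambda_1$ the post-period control law and $\lambda_0$ the counterfactual of Athey and Imbens. Our results therefore also improve the CiC bounds in Appendix A.1 of AK when time invariance holds.

### 2.2 Relaxing invertibility

With transitory shocks, the second-period outcome need not be a function of the first. We then replace the maps by Markov kernels.

**A6** (Stochastic drift). There are Markov kernels $K_{sd}$ with $\mu_{sd}=\eta_{sd}K_{sd}$, and a kernel $\Gamma$ such that $K_{s1}$ is $K_{s0}$ followed by $\Gamma$, for $s=0,1$. In each comparison group, $|F_{\mu_{sd}}(y')-F_{\eta_{sd}}(y)|\le\epsilon$ almost surely under $\eta_{sd}(dy)K_{sd}(y,dy')$.

Assumptions A1, A3 and A4 imply A6 with deterministic kernels.

**Proposition 3.** *Under A5 and A6, $\sup_y|F_\nu(y)-G_0(y)|\le C\epsilon^2$, where $C$ depends only on the observed laws.*

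## 3 Inference

Let $\hat\tau$ be the triple changes estimator computed from $N$ observations. Suppose that the eight group-time samples are independent with positive limiting shares, and that their densities are positive and $C^1$ on a common compact interval. Theorem 3.1 of AK states that $\sqrt N(\hat\tau-\tau^*)\to\mathcal N(0,\sigma^2)$ in distribution. This statement concerns the observed laws only.

Let $\hat\sigma$ be consistent for $\sigma>0$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Corollary 1.** *Fix the observed laws and the ratios $e_j$, and let $N^{1/4}\epsilon\to c\in[0,\infty)$. The infimum over A1–A4 of the probability that $\hat\tau\pm z_\alpha\hat\sigma/\sqrt N$ covers $\tau$ converges to*

$$\Phi(z_\alpha-b)-\Phi(-z_\alpha-b),\qquad b=c^2\max(C_+,-C_-)/\sigma.$$

*If $\nu$ is not point identified, this limit equals $1-\alpha$ exactly when $c=0$. For every $c$ and any consistent estimators $\hat C_\pm$, the interval*

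$$\big[\hat\tau+\epsilon^2\hat C_--z_\alpha\hat\sigma/\sqrt N,\ \ \hat\tau+\epsilon^2\hat C_++z_\alpha\hat\sigma/\sqrt N\big]$$

*has worst-case asymptotic coverage at least $1-\alpha$.*

First-order bounds justify the unadjusted interval only for $\epsilon=o(N^{-1/2})$. Corollary 1 extends this range to $o(N^{-1/4})$.

## 4 High-dimensional Extension

We now allow any dimension and impose only A1–A3. Define

$$R_j(a)=\max\Big\{\int\phi\,d\lambda_{j-1}:\ 0\le\phi\le1,\ \int\phi\,d\lambda_j=a\Big\},\qquad R=R_1\circ R_2\circ R_3.$$

Thus $R_j$ is the Neyman–Pearson power curve, or ROC curve, of the $j$th pair in (3). It is nondecreasing and does not depend on the choice of the maps $M_{sd}$.

**Theorem 3.** *Let $B_1,\dots,B_n$ be a Borel partition of $\mathbb Y_1$. A probability vector $p$ equals $(\nu(B_k))_k$ in some model satisfying A1–A3 with the given observed laws if and only if*

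$$\sum_{k\in I}p_k\le R\Big(\sum_{k\in I}\mu_{01}(B_k)\Big)\qquad\text{for all }I\subseteq\{1,\dots,n\}.\tag{8}$$

*In particular, the identified set for $\nu(B)$ is $[\,1-R(1-\mu_{01}(B)),\ R(\mu_{01}(B))\,]$.*

Formula (2) applies the three P-P curves of the pairs in (3) to $F_{\mu_{01}}(y)$. Removing monotonicity thus replaces each P-P curve by the corresponding ROC curve, and the equality by a sharp inequality.

*Remark 4.* Second-order robustness is specific to scalar outcomes. Let the six comparison laws be uniform on the unit disc, and let $\eta_{11}$ have a smooth positive density with mean $m\ne0$. Take $T_{10}=T_{00}=\mathrm{Id}$, and let $T_{01}$ be the rotation by angle $\epsilon$. Each of these maps is uniformly within $\epsilon$ of its Brenier map, the identity. Yet the counterfactual mean moves by $2|m|\sin(\epsilon/2)$.

## 5 Numerical Illustration

Let the six comparison laws be uniform on $(0,1)$, let $\eta_{11}$ have density $\frac12+y$, and take $\epsilon_j=\epsilon$ for all $j$. Then $G_0(y)=(y+y^2)/2$, and Proposition 1 applies.

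For $y\in[3\epsilon,1-3\epsilon]$, truncation at the endpoints does not affect (7). In terms of $H(u)=2V(u)+u-y$, each step replaces $H(u)$ by $\epsilon+\min\{H(u-\epsilon),H(u+\epsilon)\}$. Starting from $|u-y|$, three steps give

$$H(u)=3\epsilon+\operatorname{dist}\big(u-y,\{\pm\epsilon,\pm3\epsilon\}\big).$$

Integration by parts yields

$$\sup_{\mathcal I}F_\nu(y)-G_0(y)=\tfrac12\int\big(H(u)-|u-y|\big)\,du=6\epsilon^2.$$

The bounds of AK are $G_0(y-3\epsilon)-\epsilon$ and $G_0(y+3\epsilon)+\epsilon$. At $y=1/2$, the intervals compare as follows.

| $\epsilon$ | AK, under (5) | Sharp, under the weaker A4 |
|---|---|---|
| 0.01 | [0.335, 0.415] | [0.375, 0.3756] |
| 0.05 | [0.186, 0.586] | [0.375, 0.390] |
| 0.10 | [0.020, 0.820] | [0.375, 0.435] |

For the average effect, Theorem 2 gives $C_-=0$ and $C_+=9/2$.

## 6 Concluding Remarks

We obtained the sharp identified set of the triple changes model for every degree of rank mobility, and showed that scalar violations of monotonicity have a second-order cost. The exact constants refer to A4. Under the stronger condition (5), we determined the order but not the constant. We also kept time invariance and atomless outcomes, and sharp bounds without these assumptions remain to be found.

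# Appendices

Appendix A contains two lemmas, and Appendix B proves the results of the main text. Throughout, $X_0\sim\lambda_0$, $X_j=S_j(X_{j-1})$ and $Z_j=S_3\cdots S_j$. Each $X_j$ has a law equivalent to $\lambda_0$, and $X_3\sim\nu$.

## A Preliminary Lemmas

We use two classical facts.

**(F1)** Two atomless standard Borel measure spaces of equal finite positive mass are isomorphic (Kechris, 1995, Theorem 17.41). Hence, if two finite Borel partitions have matching $\lambda_j$-masses, some $\lambda_j$-preserving bijection maps each cell to its counterpart, up to null sets. A bijection between conull Borel sets can be completed to a bijection of the whole spaces. One enlarges the exceptional sets to uncountable null sets and matches them by the Borel isomorphism theorem.

**(F2)** For every fractional partition $(\gamma^c)_c$, there is a Borel partition $(E^c)_c$ with $\lambda_i(E^c)=\int\gamma^c\,d\lambda_i$ for all $c$ and $i=0,\dots,3$ (Dvoretzky et al., 1951). Applying this separately on each cell generated by the sets $\{\gamma^c>0\}$, we may also require $E^c\subseteq\{\gamma^c>0\}$.

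The first lemma turns labelled couplings into bijections along which most trajectories keep their label. Distances in $(0,1)^2$ are in the maximum norm.

**Lemma A.1.** *Let the outcome be scalar, and let $k$ range over a finite set of labels. For $j=1,2,3$, let $(\pi_j^k)_k$ be measures on $(0,1)^2$ whose sum has uniform marginals. Let $a_j^k(x)$ and $b_j^k(x)$ be the densities of the first and second marginals of $\pi_j^k$, evaluated at $G_j(x)$. Let $b_0$ and $a_4$ be further fractional partitions, and put*

$$\Delta=\sum_{j=0}^3\sum_k\int|b_j^k-a_{j+1}^k|\,d\lambda_0.$$

*For every $\delta>0$, there are $\lambda_j$-preserving bijections $S_j$ and a label $L=L(X_0)$ with the following properties, where $W_j=(G_j(X_{j-1}),G_j(X_j))$.*

*(a) $\mathbb P(L=k)=\int b_0^k\,d\lambda_0$, and almost surely each $W_j$ is within $\delta$ of $\bigcup_k\operatorname{supp}\pi_j^k$.*

*(b) With probability at least $1-\omega(\Delta)$, we have $b_0^L(X_0)>0$ and $a_4^L(X_3)>0$, and each $W_j$ is within $\delta$ of $\operatorname{supp}\pi_j^L$.*

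*Here $\omega$ depends only on $\lambda_0,\dots,\lambda_3$, and $\omega(\Delta)\to0$ as $\Delta\to0$. The same holds for a chain with some steps omitted.*

*Proof.* Divide $(0,1)$ into finitely many intervals $I_m$ of length at most $\delta$. A *type* for step $j$ is a triple $c=(k,m,m')$, whose label is $k$. Let $\pi_j^c$ be the restriction of $\pi_j^k$ to $I_m\times I_{m'}$, and define $a_j^c,b_j^c$ from its marginals as in the statement. For $b_0$ and $a_4$, the types are the labels themselves.

For $j=0,\dots,3$ and each $x$, couple the probability vectors $(b_j^c(x))_c$ and $(a_{j+1}^{c'}(x))_{c'}$ as follows. Couple the labels maximally, and draw the two types independently given the labels. This gives a fractional partition $(\gamma_j^{c,c'})$ under which the labels differ with probability $\frac12\sum_k|b_j^k(x)-a_{j+1}^k(x)|$. Let $(E_j^{c,c'})$ be the corresponding partition from (F2).

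For a type $c=(k,m,m')$ of step $j$, consider the sets

$$\bigcup_{c''}E_{j-1}^{c'',c}\qquad\text{and}\qquad\bigcup_{c'}E_j^{c,c'}.$$

Their $\lambda_j$-masses are $\int a_j^c\,d\lambda_j$ and $\int b_j^c\,d\lambda_j$, both of which equal the mass of $\pi_j^c$. Up to null sets, they lie in $G_j^{-1}(I_m)$ and $G_j^{-1}(I_{m'})$, respectively. By (F1), choose $S_j$ to map the first set onto the second for every $c$. If their mass is positive, $I_m\times I_{m'}$ meets $\operatorname{supp}\pi_j^k$. A move of type $c$ therefore has $W_j$ within $\delta$ of that support. Setting $L=k$ on $\bigcup_{c'}E_0^{k,c'}$ proves (a).

Let $A_j$ be the union of the sets $E_j^{c,c'}$ whose two labels differ. Then $\lambda_0(A_j)\le\Delta$. Almost every trajectory with $X_j\notin A_j$ for all $j$ keeps the label $L$, and so has the properties in (b). It remains to bound $\mathbb P(X_j\in A_j)$. Put

$$\psi(a)=\max_{i,i'}\sup\{\lambda_i(A):\lambda_{i'}(A)\le a\}.$$

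Mutual absolute continuity gives $\psi(a)\to0$ as $a\to0$. Since $S_i$ preserves $\lambda_i$, successive changes of measure give

$$\mathbb P(X_j\in A_j)=\lambda_0(S_1^{-1}\cdots S_j^{-1}A_j)\le\psi^{\circ(j+1)}(\Delta).$$

Take $\omega=\sum_{j=0}^3\psi^{\circ(j+1)}$. The argument does not depend on the number of steps. ∎

The second lemma is an exact formula for the error of (2).

**Lemma A.2.** *Under A1–A3 and A5, for every $y\in\mathbb Y_1$,*

$$F_\nu(y)-G_0(y)=\sum_{j=1}^3\int\big(1\{Z_j(x)\le y\}-1\{x\le y\}\big)\,k_j(x,y)\,dx.\tag{9}$$

*Proof.* Put $Z_4=\mathrm{Id}$ and $D_j=\lambda_j(Z_{j+1}\le y)-G_j(y)$. Then $D_3=0$ and $D_0=F_\nu(y)-G_0(y)$. The difference of indicators in the $j$th term integrates to $D_{j-1}$ against $\lambda_{j-1}$. It integrates to $D_j$ against $\lambda_j$, because $Z_j=Z_{j+1}S_j$ and $S_j$ preserves $\lambda_j$. The $j$th term therefore equals

$$g_0(y)\Big(\frac{D_{j-1}}{g_{j-1}(y)}-\frac{D_j}{g_j(y)}\Big),$$

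and the sum telescopes. ∎

## B Omitted Proofs

### Proof of Theorem 1

*Necessity.* Given admissible maps, let $\theta_{j-1}^k=1_{B_k}\circ Z_j$. Then $\nu(B_k)=\int\theta_0^k\,d\lambda_0$. The map $S_j$ pushes $\theta_{j-1}^k\lambda_j$ to $\theta_j^k\lambda_j$ and changes $G_j$ by at most $\epsilon_j$, which gives (6).

The feasible families form a weak-* closed, bounded subset of a finite product of copies of $L^\infty(\lambda_0)$. The resulting set of vectors is therefore compact, so it contains the stated closure.

*Sufficiency.* Let $\theta_0,\dots,\theta_3$ be feasible. If $\epsilon_j=0$, then $\theta_{j-1}=\theta_j$ almost everywhere, so we set $S_j=\mathrm{Id}$ and omit that step. If no step remains, there is nothing to prove.

For a remaining step, (6) says that the images of $\theta_{j-1}^k\lambda_j$ and $\theta_j^k\lambda_j$ under $G_j$ have equal mass, and that their quantile functions differ by at most $\epsilon_j$. Their quantile coupling is thus supported in $\{|u-v|\le\epsilon_j\}$.

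Fix $r\in(0,1)$. Push this coupling forward by $(u,v)\mapsto(ru,rv)$ and multiply its mass by $r$. For $k=1$, add the image of Lebesgue measure on $(r,1)$ under $u\mapsto(u,u)$. Call the result $\pi_j^k$. The sum over $k$ has uniform marginals and is supported in $\{|u-v|\le r\epsilon_j\}$.

Apply Lemma A.1 with $b_0=\theta_0$, $a_4^k=1_{B_k}$, and $2\delta\le(1-r)\epsilon_j$ for all remaining $j$. By (a), the maps satisfy A4. By (b), $X_3\in B_L$ with probability at least $1-\omega(\Delta)$. Hence

$$\Big|\nu(B_k)-\int\theta_0^k\,d\lambda_0\Big|\le\omega(\Delta).$$

As $r\to1$, continuity of dilations in $L^1$ gives $a_j^k\to\theta_{j-1}^k$ and $b_j^k\to\theta_j^k$ in $L^1(\lambda_j)$. These functions are bounded by one and $\lambda_0\ll\lambda_j$, so they also converge in $L^1(\lambda_0)$. Thus $\Delta\to0$. ∎

### Proof of Proposition 1

Apply Theorem 1 with $B_1=\mathbb Y_1\cap(-\infty,y]$ and its complement, writing the fractional partitions as $(\theta_j,1-\theta_j)$. Put $V=V_j[\theta_j]$ and $v=V_j[1]$. In terms of upper tails, (6) requires that for all $u\in\mathbb R$,

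$$\begin{aligned}
V_j[\theta_{j-1}](u)&\ge\max\{V(u+\epsilon_j),\ V(u-\epsilon_j)+v(u)-v(u-\epsilon_j)\},\\
V_j[\theta_{j-1}](u)&\le\min\{V(u-\epsilon_j),\ V(u+\epsilon_j)+v(u)-v(u+\epsilon_j)\}=:\Lambda V(u).
\end{aligned}$$

Both $V$ and $v-V$ are nonincreasing, so $V(u)$ lies between these two bounds. The function $\Lambda V$ equals $V(0)$ for $u\le0$, vanishes for $u\ge1$, and is Lipschitz with slope in $[-1,0]$ on $[0,1]$. Hence $\Lambda V=V_j[\theta]$ for some $0\le\theta\le1$. This shows that (7) is well defined and gives a feasible sequence.

Let $w_j=d\lambda_{j-1}/d\lambda_j$. Each function $w_j1_{(x,\infty)}$ is nonnegative and nondecreasing, and so is a mixture of indicators of upper intervals. Thus $V_j[\theta]\le V_j[\theta']$ implies $V_{j-1}[\theta]\le V_{j-1}[\theta']$. Since $\Lambda$ preserves order, downward induction gives $V_j[\theta_j]\le V_j[\bar\theta_j]$ for every feasible sequence and every $j$. Taking $j=0$ and $u=0$ proves the formula for the supremum.

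For the minimum, note that $(\theta_{j-1}-1_{B_1})(w_j-w_j(y))\ge0$. Therefore

$$\int(\theta_{j-1}-1_{B_1})\,d\lambda_{j-1}\ge w_j(y)\int(\theta_{j-1}-1_{B_1})\,d\lambda_j=w_j(y)\int(\theta_j-1_{B_1})\,d\lambda_j.$$

Induction gives $F_\nu(y)\ge G_0(y)$, with equality when every $S_j$ is the identity. ∎

### Proof of Theorem 2

*(i)* Almost everywhere, $|Z_j(x)-x|\le r_j:=\sum_{i\ge j}\epsilon_i/\inf g_i$. The $j$th integrand in (9) therefore vanishes unless $|x-y|\le r_j$, and it is bounded by $\kappa_j|x-y|$. Its integral is at most $\kappa_jr_j^2$ in absolute value.

*(ii)* We have $\tau-\tau^*=\int(F_\nu-G_0)\,dy$. By (9) and Fubini's theorem,

$$\tau-\tau^*=-\sum_{j=1}^3\int\!\int_x^{Z_j(x)}k_j(x,y)\,dy\,dx.\tag{10}$$

Thus $|\tau-\tau^*|\le\frac12\sum_j\kappa_j\|Z_j-\mathrm{Id}\|_2^2$, with norms in Lebesgue $L^2$. If $X$ has density $f$, then $S_i(X)$ has density

$$x\mapsto f(S_i^{-1}x)\,g_i(x)/g_i(S_i^{-1}x).\tag{11}$$

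Composition with $S_i$ therefore multiplies squared $L^2$ norms by at most $\sup g_i/\inf g_i$. By the triangle inequality, $\|Z_j-\mathrm{Id}\|_2\le C\sum_{i\ge j}\|S_i-\mathrm{Id}\|_2$. Finally,

$$(\inf g_i)^3\,\|S_i-\mathrm{Id}\|_2^2\le\int(G_i\circ S_i-G_i)^2\,d\lambda_i=\frac{1-\rho_i}{6}.$$

*(iii)* The remainders below are uniform over admissible maps. Since the $g_j$ are positive and $C^1$ on a compact interval,

$$k_j(x,y)=g_0(x)\ell_j(x)(x-y)+o(|x-y|)$$

uniformly. Substituting in (10) gives

$$\tau-\tau^*=\frac12\sum_j\int\ell_j(x)\,(Z_j(x)-x)^2\,d\lambda_0(x)+o(\epsilon^2).$$

By (11), $X_{j-1}$ has density $g_0\cdot(1+O(\epsilon))$. The $j$th integral is therefore $\mathbb E[\ell_j(X_0)(X_3-X_{j-1})^2]+o(\epsilon^2)$. Put $\zeta_i=G_i(X_i)-G_i(X_{i-1})$. Then $X_i-X_{i-1}=\zeta_i/g_i(X_0)+O(\epsilon^2)$, and so

$$\tau-\tau^*=\mathbb E\,q_{X_0}(\zeta)+o(\epsilon^2).\tag{12}$$

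Since $|\zeta_i|\le\epsilon e_i$, the expectation lies in $[C_-\epsilon^2,C_+\epsilon^2]$.

It remains to approach the endpoints. Fix $\beta>0$. By uniform continuity, there are a finite partition of $\mathbb Y_1$ into intervals $J_m$ and vectors $z^m$ such that

$$q_y(z^m)\ge\max_{|z_j|\le e_j}q_y(z)-\beta\qquad\text{for }y\in J_m.$$

We may take $|z_j^m|<e_j$ if $e_j>0$. If $e_j=0$, we take $z_j^m=0$ and $S_j=\mathrm{Id}$, and omit that step.

Use the labels $(m,+)$, $(m,-)$ and $0$. Take one half of Lebesgue measure on

$$\{u:\ u\in G_j(J_m),\ u+\epsilon z_j^m\in G_j(J_m)\},$$

and let $\pi_j^{m,+}$ be its image under $u\mapsto(u,u+\epsilon z_j^m)$. Let $\pi_j^{m,-}$ be the reflection of $\pi_j^{m,+}$ in the diagonal. The sum of these measures over $m$ and the signs has two equal marginals, with density at most one. Complete the marginals to uniform by a measure $\pi_j^0$ on the diagonal.

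Set $b_0^{m,\pm}=a_4^{m,\pm}=\frac121_{J_m}$ and $b_0^0=a_4^0=0$. Outside a set of $\lambda_0$-measure $O(\epsilon)$, all the functions $a_j^k$ and $b_j^k$ agree with $b_0^k$. Hence $\Delta=O(\epsilon)$.

Apply Lemma A.1 with $\delta=\epsilon^2$. For small $\epsilon$ we have $\epsilon|z_j^m|+2\epsilon^2\le\epsilon e_j$ at each retained step, so A4 holds. With probability $1-o(1)$, there is an $m$ such that $X_0\in J_m$ and $\zeta=\pm\epsilon z^m+O(\epsilon^2)$, with the same sign in all coordinates. Since $q_y$ is a quadratic form, (12) gives

$$\tau-\tau^*\ge(C_+-\beta)\epsilon^2+o(\epsilon^2).$$

Letting $\beta\to0$ proves the claim for the supremum. Choosing near-minimizers $z^m$ proves it for the infimum. ∎

### Proof of Proposition 2

If every map $S_j$ that may differ from the identity preserves $\lambda_0$, then $\nu=\lambda_0$ by (4). Equality within the three pairs of (3) means that all four $\lambda_j$ coincide. This proves sufficiency in both parts.

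For necessity, fix $j$ and put $P=G_0\circ G_j^{-1}$. For $0<p-\xi<p+\xi<1$, let $S_j$ exchange the $G_j$-rank intervals $(p-\xi,p]$ and $(p,p+\xi]$ by translation, and fix all other points. Let the other two maps be the identity. At $y=G_j^{-1}(p)$,

$$F_\nu(y)-G_0(y)=P(p+\xi)-2P(p)+P(p-\xi).\tag{13}$$

Assumption A4 holds if $\xi\le\epsilon_j$. In the model constructed after (4), a latent type is misordered only relative to the opposite block. That block has mass $\xi$ in comparison group $j$, and mass at most $\sup_u(P(u+\xi)-P(u))$ in the treated group. The other two groups are monotone. Hence (5) also holds for all small $\xi$.

The model with all $S_i=\mathrm{Id}$ is always admissible. Point identification therefore forces (13) to vanish for all $p$ and all small $\xi$. A continuous function with this property is affine. Since $P(0)=0$ and $P(1)=1$, we obtain $\lambda_j=\lambda_0$.

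Now assume A5 and $\lambda_j\ne\lambda_0$. The upper bounds of order $\epsilon^2$ follow from Theorem 2(i). For the lower bounds, $\sum_{i\le j}\ell_i=(\log(g_0/g_j))'$ has constant sign and is bounded away from zero on some compact interval $J\subset\mathbb Y_1$ of positive length.

Let $\xi=\epsilon/(2\sup P')$, noting that $\sup P'\ge1$. Pack $G_j(J)$ with disjoint exchanges as above, leaving length less than $2\xi$ uncovered. Condition (5) still holds. Only $\zeta_j$ is nonzero, and it equals $\pm\xi$ on the packed set. By (12),

$$\tau-\tau^*=\frac{\xi^2}{2}\int_J\frac{(\log(g_0/g_j))'}{g_j^2}\,d\lambda_0+o(\epsilon^2),$$

and the integral is nonzero. Finally, $|\tau-\tau^*|$ is at most $\|F_\nu-G_0\|_\infty$ times the length of $\mathbb Y_1$. ∎

### Proof of Proposition 3

All $O(\cdot)$ terms are uniform, with constants depending only on the observed laws. For $s=0,1$, put $\gamma_s=\eta_{s1}K_{s0}$ and $\gamma_s^*=(M_{s0})_\#\eta_{s1}$. Let $f_s$ be the density of $\gamma_s^*$, and let $w=d\gamma_s^*/d\mu_{s0}$. Both functions are Lipschitz and bounded away from zero.

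Draw $(Y,Y')$ from $\eta_{s0}(dy)K_{s0}(y,dy')$, and put $X=M_{s0}(Y)$. Then $X$ and $Y'$ both have law $\mu_{s0}$, and $X-Y'=O(\epsilon)$. Moreover,

$$\gamma_s(A)=\mathbb E[w(X)1_A(Y')],\qquad\gamma_s^*(A)=\mathbb E[w(Y')1_A(Y')]=\mathbb E[w(X)1_A(X)].$$

It follows that $\gamma_s$ has a positive density equal to $f_s+O(\epsilon)$. Also, for every $m\in\mathbb Y_1$,

$$F_{\gamma_s}(m)-F_{\gamma_s^*}(m)=\mathbb E\big[(w(X)-w(m))(1\{Y'\le m\}-1\{X\le m\})\big]=O(\epsilon^2),$$

because the indicators differ only if $X-m=O(\epsilon)$.

Next draw $Y\sim\eta_{01}$, then $Y'\sim K_{00}(Y,\cdot)$, and then $Y''\sim\Gamma(Y',\cdot)$. By A6 and $\eta_{01}\ll\eta_{00}$, we have $Y'=M_{00}(Y)+O(\epsilon)$ and $Y''=M_{01}(Y)+O(\epsilon)$. So for almost every $x$, the law $\Gamma(x,\cdot)$ is concentrated within $O(\epsilon)$ of $M_{01}M_{00}^{-1}(x)$.

Fix $y$, and put $m=M_{00}M_{01}^{-1}(y)$ and $\phi(x)=\Gamma(x,(-\infty,y])-1\{x\le m\}$. Then $|\phi|\le1$, and $\phi$ vanishes almost everywhere outside an $O(\epsilon)$ neighbourhood of $m$. Since $\mu_{s1}=\gamma_s\Gamma$,

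$$F_{\mu_{s1}}(y)=F_{\gamma_s}(m)+\int\phi\,d\gamma_s=F_{\gamma_s^*}(m)+f_s(m)\int\phi\,dx+O(\epsilon^2).$$

For $s=0$, we have $F_{\gamma_0^*}(m)=F_{\mu_{01}}(y)$, and hence $\int\phi\,dx=O(\epsilon^2)$. For $s=1$, we have $F_{\gamma_1^*}(m)=G_0(y)$, which proves the claim. ∎

### Proof of Corollary 1

Write $\sqrt N(\hat\tau-\tau)=\sqrt N(\hat\tau-\tau^*)-\sqrt N(\tau-\tau^*)$. The law of the first term is the same in all compatible models, and its distribution function converges uniformly to that of $\mathcal N(0,\sigma^2)$. By Theorem 2(iii), the infimum and supremum of $\sqrt N(\tau-\tau^*)$ tend to $c^2C_-$ and $c^2C_+$.

The normal probability of a symmetric interval decreases with the absolute value of the shift, which gives the stated limit. The adjusted interval removes this shift up to $o_p(1)$, which gives its coverage.

If $\nu$ is not point identified, Proposition 2 gives a $j$ with $e_j>0$ and $g_0/g_j$ nonconstant. For $z$ along the $j$th axis, $q_y(z)=\frac12z_j^2(\log(g_0/g_j))'(y)/g_j(y)^2$, which does not vanish identically. Since $q_y(0)=0$, we conclude that $\max(C_+,-C_-)>0$. ∎

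### Proof of Theorem 3

*Necessity.* Let $A_3=\bigcup_{k\in I}B_k$ and $A_{j-1}=S_j^{-1}(A_j)$. Since $\lambda_j(A_{j-1})=\lambda_j(A_j)$, we have $\lambda_{j-1}(A_{j-1})\le R_j(\lambda_j(A_j))$. Composing these three inequalities gives (8), because $\nu(A_3)=\lambda_0(A_0)$.

*Sufficiency.* Let $\mathcal P$ be the convex set of vectors $(\int\theta_0^k\,d\lambda_0)_k$ obtained from fractional partitions with $\theta_3^k=1_{B_k}$ and

$$\int\theta_{j-1}^k\,d\lambda_j=\int\theta_j^k\,d\lambda_j\qquad\text{for all }j,k.\tag{14}$$

Every vector in $\mathcal P$ is attained. Indeed, (F2) replaces $\theta_0,\theta_1,\theta_2$ by partitions with the same integrals. By (14) and (F1), some $\lambda_j$-preserving bijection then maps partition $j-1$ to partition $j$.

We next show that $\mathcal P$ contains the greedy vectors familiar from the theory of convex games (Shapley, 1971). Let $\phi_{j,a}$ be the Neyman–Pearson test attaining $R_j(a)$, with constant randomization on ties. It is nondecreasing in $a$, with $\phi_{j,0}=0$ and $\phi_{j,1}=1$ almost everywhere. For any ordering of the cells, put

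$$a_3^k=\sum_{i\le k}\mu_{01}(B_i),\qquad a_{j-1}^k=R_j(a_j^k),\qquad\theta_{j-1}^k=\phi_{j,a_j^k}-\phi_{j,a_j^{k-1}}.$$

Both sides of (14) equal $a_j^k-a_j^{k-1}$. The resulting vector $\bar p\in\mathcal P$ satisfies $\sum_{i\le k}\bar p_i=R(a_3^k)$ for every $k$.

Finally, let $p$ satisfy (8), and take any $c\in\mathbb R^n$. Order the cells so that $c_1\ge\dots\ge c_n$, and let $\bar p$ be the greedy vector for this ordering. Summation by parts gives

$$\sum_kc_kp_k=c_n+\sum_{k<n}(c_k-c_{k+1})\sum_{i\le k}p_i\le\sum_kc_k\bar p_k.$$

No hyperplane therefore strictly separates $p$ from the finitely many greedy vectors. Hence $p$ lies in their convex hull, which is contained in $\mathcal P$. ∎
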